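# Incentive-Compatible Kidney Chains in a Slightly Semi-Random Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kidney exchange with one altruistic donor, a mechanism seeks a long path from this donor in a directed graph whose nodes belong to self-interested hospitals. A hospital may hide nodes, and it may divert the chosen path into its own subgraph. Blum and Gölz (EC 2021) studied this problem on a worst-case $n$-node graph to which each edge between different hospitals is added independently with probability $p$. For $ps^2\in\omega(\log^5 n)$, they gave a mechanism with two guarantees that hold with high probability. Manipulation raises a hospital's utility by a factor of at most $1+o(1)$. Moreover, the output is nearly as long as any path from the donor whose visits to each hospital have average length at least $s$.

We give a short proof of this theorem through a new mechanism, which, like theirs, solves NP-hard subproblems. It caps how often the path may enter each hospital, and this makes the incentive argument immediate. To find a good path within the caps, we build one cycle and then walk to it from the donor. The same proof applies when an adversary adds edges between hospitals after seeing the random ones, a case that Blum and Gölz left open for this benchmark.

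## 1 Introduction

A patient who needs a kidney often has a willing donor who is medically incompatible with her. Kidney exchange pools such patient–donor pairs. A donor who asks for nothing in return, called an *altruist*, can then set off a chain in which each pair receives a kidney and passes one on. Such a chain is a path in the directed graph of compatibilities.

Long chains usually involve several hospitals, each of which cares mainly about its own patients. A hospital can withhold pairs from the exchange. It can also wait for the chain to arrive and then continue it among its own pairs. Blum and Gölz [5] call a mechanism *matching-time incentive compatible* if these manipulations, alone or combined, bring only lower-order gains.

They show that this property conflicts with high welfare on worst-case graphs. Their main theorem says that a few random edges between hospitals resolve the conflict, provided that welfare is compared with paths that stay in each hospital for long enough on average. This paper gives a simpler proof of that theorem.

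### 1.1 Our Techniques and Results

Write $\mathit{AvgOpt}^s$ for the longest path from the altruist whose stays in each visited hospital have average length at least $s$. Section 2 gives the formal model.

**Theorem 1** (Blum and Gölz [5, Theorem 8]). *Let $s$ and $p$ vary with $n$ so that $ps^2\in\omega(\log^5 n)$, and let the number of hospitals be arbitrary. There is a deterministic mechanism, given $s$ but not $p$, whose output $\pi$ under truthful reports has both of the following properties with high probability.*

1. $|\pi|\ge(1-o(1))\,|\mathit{AvgOpt}^s|$.
2. *By hiding nodes, diverting the path, or both, no hospital can obtain more than $1+o(1)$ times its utility from $\pi$.*

The original mechanism selects long paths inside the hospitals and *stitches* them together, using an edge from near the end of each path to near the start of the next. Much of its complexity comes from attaching the altruist, because the route from the altruist can run through the selected paths and damage them. Blum and Gölz handle this with a truncated graph search that edits the paths as it goes, followed by one of two stitching procedures. Their proof tracks the random edges that the search has exposed and the effect of a manipulation on each branch.

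We prove the theorem with a different mechanism, and two ideas replace this machinery.

**A quota on the whole path.** Each hospital receives a limit on the number of times the output may visit it. The limit is a multiple of the most hops into or out of that hospital on any path eligible for the benchmark. Hiding nodes cannot raise the limit, and diverting cannot add a visit. So no manipulation beats the best that a hospital could do with that many internal paths.

**A cycle before the path.** We stitch the internal paths into a cycle, without regard to the altruist. A route from the altruist that stops at its first contact with the cycle damages nothing, and from there we can traverse the entire cycle. The route may be long, since the quotas leave room to follow a benchmark path.

The only probabilistic step is a single union bound over paths fixed in advance. As a result, the theorem also holds against an adversary who sees the random edges and then adds further edges between hospitals.

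Section 3 presents the mechanism and the complete proof. Section 4 treats variants of the model, and Section 5 discusses limitations.

### 1.2 Related Work

Hospital incentives have mostly been studied for exchanges along short cycles. Ashlagi and Roth [2] analyze participation in large random pools, and Ashlagi et al. [1] give a strategyproof mechanism for pairwise exchanges. Blum et al. [4] obtain approximate individual rationality when nodes are assigned to hospitals at random. More recently, Csáji and Nguyen [8] use additional altruists to achieve core stability. Blum and Mansour [6] study long chains in a dynamic random graph, without strategic hospitals.

Semi-random graph models go back to Blum and Spencer [7]. The adaptive adversary of Section 4 is in the spirit of Feige and Kilian [11].

The closest work is [5], and we know of no other proof of its main theorem. We take the following ingredients from it, proving each where it is used:

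- stitching, a relative of which appears in Dickerson and Sandholm [9];
- bounding a hospital's utility by its best collection of $k$ internal paths, with slack in $k$;
- trimming and splitting such a collection into exactly $k$ long paths;
- ordering the paths so that their owners alternate [5, Lemma 3];
- returning the longest internal path from the altruist as a fallback.

Our contribution is the choice of quotas, their application to the entire output, and the use of a cycle to attach the altruist. Reopening a cycle at the point where a path meets it is a classical device, familiar from the proof of Dirac's theorem [10]. Limits on the number of segments per participant also appear, as policy constraints, in the integer programs of Biró et al. [3].

## 2 Model

We use the model of [5]. An instance consists of a directed base graph on a set $V$ of $n$ nodes, a partition of $V$ into sets $V_i$ owned by the hospitals, a probability $p$, and an altruist $\alpha\in V$. The owner of $\alpha$ is hospital $a$. Edges within one hospital are *internal*, and the others are *cross edges*. The *compatibility graph* $G$ is obtained from the base graph by adding each possible cross edge independently with probability $p$. In particular, internal edges are not random.

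Paths are simple, "disjoint" means node-disjoint, and the length $|\pi|$ of a path is its number of nodes. A path is *$i$-internal* if it lies in $V_i$. The cross edges of a path are its *hops*, and deleting them splits the path into its *segments*. We write $\pi_{\mathit{IR}}$ for a longest $a$-internal path starting at $\alpha$.

Each hospital reports a subset of its nodes, and $\alpha$ is always reported. The mechanism sees the induced subgraph, the owners of its nodes, and the identity of $\alpha$. It returns a path $\pi$ starting at $\alpha$. The *welfare* is $|\pi|$, and the *utility* of hospital $i$ is $|\pi\cap V_i|$.

Hospital $i$ may then *divert* the path. It picks a node $v\in V_i$ on the path and replaces the part from $v$ onward by an $i$-internal path that starts at $v$ and avoids the earlier nodes. The replacement may use hidden nodes.

Call a path *admissible* if it starts at $\alpha$ and, in each hospital it visits, its segments have average length at least $s$. The *high-averages benchmark* $\mathit{AvgOpt}^s$ is a longest admissible path of $G$, or the empty path if there is none. The goals are the following.

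- **Efficiency.** With high probability, truthful reports yield welfare at least $(1-o(1))\,|\mathit{AvgOpt}^s|$.
- **Matching-time incentive compatibility.** With high probability, no hospital can multiply its truthful utility by more than $1+o(1)$ through hiding and diverting while the others are truthful. Its manipulation may depend on the realized graph.
- **Individual rationality.** Truthful reports always give hospital $a$ utility at least $(1-o(1))\,|\pi_{\mathit{IR}}|$.

## 3 Matching-Time Incentive Compatibility from Quotas

### 3.1 The Mechanism

Besides $s$, the mechanism has an integer parameter $q\ge 11$. For each hospital $i$, it computes the following in the reported graph.

- $d_i$ is the largest number of hops with an endpoint in $V_i$ on any one admissible path. If no path is admissible, $d_i=0$.
- $f_i(k)$ is the largest number of nodes covered by at most $k$ disjoint $i$-internal paths.

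The *quota* of hospital $i$ is $qd_i$, and its *share* is $u_i=f_i(qd_i)$. Since segments are disjoint internal paths,
$$\text{a path with at most } qd_i \text{ segments in hospital } i \text{ has at most } u_i \text{ nodes in } V_i. \tag{1}$$

> **Mechanism 1.** Call a path from $\alpha$ *acceptable* if, in every hospital $i$, it has at most $qd_i$ segments and at least $(1-10/q)\,u_i$ nodes.
>
> Return an acceptable path if there is one. Otherwise, return $\pi_{\mathit{IR}}$ of the reported graph.

Ties are broken by any fixed rule. If $d_a=0$, the segment containing $\alpha$ already exceeds its quota, so the mechanism returns $\pi_{\mathit{IR}}$. We say that the mechanism *fails* if $d_a>0$ and no path is acceptable, and that it *succeeds* otherwise.

We need three observations. First, on a path that has a hop, every segment touches one or two hops. So if such a path has $b$ segments in hospital $i$ and $h$ hops with an endpoint in $V_i$, then
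$$b\le h\le 2b. \tag{2}$$

Second, suppose that $d_i>0$, and take an admissible path attaining $d_i$. By (2), it has between $d_i/2$ and $d_i$ segments in hospital $i$, and their average length is at least $s$. Each of its $d_i$ hops at $V_i$ has its other endpoint in some $V_j$ with $j\ne i$, and at most $d_j$ of them do so for a given $j$. Hence
$$f_i(d_i)\ge \frac{s\,d_i}{2}\qquad\text{and}\qquad d_i\le\sum_{j\ne i}d_j. \tag{3}$$
Both inequalities are trivial when $d_i=0$.

Third, keeping only the $k$ longest paths of an optimal collection shows that
$$f_i(k)\ge \frac{k}{k'}\,f_i(k')\qquad\text{for }1\le k\le k'. \tag{4}$$

### 3.2 Main Result

We prove the following quantitative form of Theorem 1.

**Theorem 2.** *Let $q\ge 11$ be an integer, let $s\ge q^2$, and set $t=\lfloor s/q^2\rfloor$. On every instance, Mechanism 1 succeeds under truthful reports with probability at least $1-n^4e^{-pt^2}$. Whenever it succeeds, its output $\pi$ satisfies $|\pi|\ge(1-10/q)\,|\mathit{AvgOpt}^s|$, and no hospital $i$ can obtain utility above $|\pi\cap V_i|/(1-10/q)$ by hiding nodes, diverting the path, or both.*

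*Proof of Theorem 1 from Theorem 2.* Choose $q=\max\{11,\lfloor\ln s\rfloor\}$. Since $p\le1$, the hypothesis forces $s\to\infty$. Thus $q\to\infty$, and $s\ge q^2$ for large $n$. If $s>n$, no path is admissible and the mechanism cannot fail. Otherwise, for large $n$ we have $q\le\ln n$ and $t\ge s/(2\ln^2 n)$. Then $pt^2\in\omega(\log n)$, and so $n^4e^{-pt^2}\to0$. ∎

Theorem 2 is the conjunction of three lemmas, which concern the probability of success (Lemma 3), welfare (Lemma 4), and incentives (Lemma 5). Throughout, $q$, $s$ and $t$ are as in Theorem 2, and $d_i$, $f_i$ and $u_i$ refer to the full graph $G$.

**Lemma 3.** *Under truthful reports, Mechanism 1 fails with probability at most $n^4e^{-pt^2}$.*

*Proof.* **Candidate paths.** Before drawing the random edges, we fix two kinds of internal paths, which we call *candidates*.

- For each node $v$ at which an internal path of length $2t$ starts, fix one such path $S_v$.
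- For each hospital $i$ and each $k\ge1$ with $f_i(k)\ge4tk$, fix a collection $\mathcal P_i(k)$ of exactly $k$ disjoint $i$-internal paths, each of length at least $2t$, that cover at least $f_i(k)-2tk$ nodes.

To obtain $\mathcal P_i(k)$, take at most $k$ disjoint paths covering $f_i(k)$ nodes. Divide each into blocks of $2t$ consecutive nodes, discarding a remainder of fewer than $2t$ nodes at its end. At least $f_i(k)-2tk\ge2tk$ nodes survive, so there are at least $k$ blocks, lying on at most $k$ paths. Now cut between blocks until there are exactly $k$ paths.

The *front* of a candidate is its first $t$ nodes, and its *back* is its last $t$ nodes. These two sets are disjoint. Consider the event

> $\mathcal E$: for all candidates $P$ and $P'$ in different hospitals, a random edge leads from the back of $P$ to the front of $P'$.

A node is the first node of at most $\lfloor n/4\rfloor+1\le n$ candidates, so there are at most $n^2$ candidates. Each ordered pair in different hospitals has $t^2$ potential edges. Hence $\mathcal E$ is violated with probability at most $n^4(1-p)^{t^2}\le n^4e^{-pt^2}$.

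From now on, assume that $\mathcal E$ holds and that $d_a>0$. We construct an acceptable path.

**A cycle.** Let $\ell_i=(q-2)\,d_i$. Consider a hospital with $d_i>0$. By (3), we have $u_i\ge sd_i/2$, and so $4t\ell_i\le4sd_i/q\le8u_i/q$. By (4), we have $f_i(\ell_i)\ge(1-2/q)\,u_i$. Together,
$$f_i(\ell_i)-4t\ell_i\ \ge\ (1-10/q)\,u_i\ \ge\ 0. \tag{5}$$
In particular, $\mathcal P_i(\ell_i)$ is defined. Hospitals with $d_i=0$ have share $0$ and contribute no paths.

We arrange the paths of the collections $\mathcal P_i(\ell_i)$ in a circle. Let $j$ maximize $\ell_j$, and place the paths of hospital $j$ first, which leaves $\ell_j$ gaps. Deal the remaining paths into the gaps in round-robin order, one hospital after another. Every gap receives a path, because $\sum_{i\ne j}\ell_i\ge\ell_j$ by (3). No gap receives two paths of one hospital, because $\ell_i\le\ell_j$. Thus neighbors on the circle have different owners.

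By $\mathcal E$, an edge leads from the back of each path on the circle to the front of the next. These edges, with the portions of the paths between them, form a simple cycle $C$. The cycle enters $V_i$ exactly $\ell_i$ times, and it omits at most $2t$ nodes of each path. It therefore contains at least $f_i(\ell_i)-4t\ell_i$ nodes of $V_i$, which is at least $(1-10/q)\,u_i$ by (5).

**Reaching the cycle.** Since $d_a>0$, some admissible path $B$ has a hop. One of its segments has length at least $s\ge2t$. Let $v$ be the first node of that segment, so that $S_v$ is defined. The circle contains a path $P$ whose owner is not the owner of $v$. By $\mathcal E$, some edge $e$ leads from $S_v$ to the front of $P$.

We can now walk from $\alpha$ along $B$ to $v$, then along $S_v$, across $e$, and along $P$ to the node at which $C$ leaves $P$. This walk may repeat nodes, but each of its cross edges is $e$ or a hop of $B$. Among all walks from $\alpha$ to $C$ with this property, take a shortest one. It is a path that meets $C$ only in its last node. Extend it around $C$, stopping just before that node would repeat, and call the resulting path $\pi$.

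The path $\pi$ contains every node of $C$, so it has enough nodes in each hospital. It remains to check the quotas. Each segment of $\pi$ begins at $\alpha$ or directly after a hop. Hence each segment in hospital $i$ begins at one of the following nodes:

- the first node of a segment of $B$, of which $V_i$ has at most $d_i$ by (2);
- one of the $\ell_i$ nodes at which $C$ enters $V_i$;
- the node entered by $e$, which lies in $V_i$ only if $i$ owns $P$, and then $d_i\ge1$.

So $\pi$ has at most $d_i+\ell_i+d_i=qd_i$ segments in hospital $i$, and it is acceptable. ∎

**Lemma 4.** *If Mechanism 1 succeeds under truthful reports and returns $\pi$, then $|\pi|\ge(1-10/q)\,|B|$ for every admissible path $B$.*

*Proof.* If $d_a=0$, then $B$ has no hop, since its first hop would leave $V_a$. Hence $|B|\le|\pi_{\mathit{IR}}|=|\pi|$.

If $d_a>0$, then $\pi$ is acceptable. The path $B$ respects all quotas: this follows from (2) if $B$ has a hop, and from $qd_a\ge1$ if it has none. By (1), every hospital $i$ satisfies
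$$|\pi\cap V_i|\ge(1-10/q)\,u_i\ge(1-10/q)\,|B\cap V_i|.$$
Summing over the hospitals proves the claim. ∎

**Lemma 5.** *Suppose that Mechanism 1 succeeds under truthful reports and returns $\pi$. Let $\pi'$ be its output on any subgraph $H$ of $G$ containing $\alpha$, possibly after a diversion. Then $|\pi'\cap V_i|\le|\pi\cap V_i|/(1-10/q)$ for every hospital $i$.*

*Proof.* Every admissible path of $H$ is admissible in $G$, so no quota is larger in $H$ than in $G$. A diversion creates no hop, so it does not increase the number of segments in any hospital.

If $d_a=0$, the quota of $a$ is also $0$ in $H$, and so $\pi'$ is an $a$-internal path from $\alpha$. It is no longer than $\pi=\pi_{\mathit{IR}}$, and it gives the other hospitals nothing.

If $d_a>0$, the output on $H$ is either acceptable in $H$ or a single segment in hospital $a$. In both cases, it has at most $qd_i$ segments in each hospital $i$, and hence so does $\pi'$. By (1) and the acceptability of $\pi$,
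$$|\pi'\cap V_i|\le u_i\le\frac{|\pi\cap V_i|}{1-10/q}.\qquad ∎$$

This completes the proofs of Theorems 1 and 2.

Individual rationality holds for every outcome of the random edges. Indeed, the truthful output is either $\pi_{\mathit{IR}}$ or an acceptable path. In the latter case $d_a>0$, and so $u_a\ge f_a(1)\ge|\pi_{\mathit{IR}}|$.

## 4 Alternative Modeling Assumptions

**Adaptive cross edges.** Suppose that the internal edges are fixed first and the random edges are drawn next. An adversary who has seen the random edges then adds any cross edges it likes, and the benchmark is computed on the final graph.

Blum and Gölz call this model "IRAB" [5, Section 6]. They observe that the adversary could steer their graph search to a place where stitching fails, and they leave the high-averages benchmark unresolved in this model. Our proof covers it.

**Corollary 6.** *Theorems 1 and 2 hold, under the same conditions on their parameters, if arbitrary cross edges are added after the random edges are drawn.*

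*Proof.* The candidates depend only on the internal edges, and $\mathcal E$ depends only on the candidates and the random edges. The adversary therefore cannot affect $\mathcal E$. The rest of the proof is deterministic, and it uses nothing about the cross edges beyond the presence of those promised by $\mathcal E$. ∎

**Hiding edges.** Lemma 5 allows any subgraph containing $\alpha$. Thus, as in [5], the guarantee persists if hospitals can hide individual edges. It also persists if several hospitals hide nodes or edges at once.

**Fewer random edges.** If $q$ may be chosen with knowledge of $p$ and $n$, then $ps^2\in\omega(\log n)$ suffices. Take $q=\lfloor(ps^2/(20\ln n))^{1/4}\rfloor$. Then $q\to\infty$, $s\ge q^2$, and $pt^2\ge ps^2/(4q^4)\ge5\ln n$ for large $n$. Theorem 2 thus bounds the probability of failure by $1/n$. Blum and Gölz note a similar trade-off for their simpler mechanism, which competes with a weaker benchmark [5, Section 4].

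## 5 Discussion

The quotas separate the two concerns of the theorem. Incentives follow from the definition of the mechanism, and randomness is needed only to show that one acceptable path exists.

Several limitations remain. Like the mechanism of [5], ours solves longest-path problems, handles a single altruist, and is meaningful only for large parameters. It also gives nothing to a hospital other than $a$ that lies on no admissible path, whereas the original mechanism may include such a hospital. On individual instances, our path can therefore be shorter than theirs, although both meet the same benchmark. It would be interesting to know whether an equally simple mechanism can serve these hospitals too, or can coordinate several altruists.
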